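# A minimum supply approach for stochastic Stackelberg–Nash–Cournot equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Xu's theorem that a market with one leader, $N$ Cournot followers and random demand has a Stackelberg–Nash–Cournot equilibrium in which the leader supplies strictly less than $q^u$. The hypotheses are Xu's: smooth convex costs, smooth decreasing inverse demand with $p'+sp''\le 0$, and a level $q^u$ beyond which marginal cost is at least the price. Prices are understood to have finite expectation. The proof identifies the equilibrium supply as the least total supply at which no follower wishes to expand, and it uses no fixed point theorem, implicit function theorem or nonsmooth analysis. The same formula yields Xu's error bounds for smoothing (finitely many scenarios) and for discretization (additive shocks, a density of bounded variation, and leader's supply at most $q^u$).

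*Keywords:* Stackelberg–Nash–Cournot equilibrium; Complementarity problem; Value function

*Mathematics Subject Classifications:* 91A65; 91B54; 90C33

## 1. Introduction

A firm, the *leader*, commits to a supply of some product before demand is known. Then $N$ other firms, the *followers*, observe this supply and the demand, and compete in quantities. A stochastic Stackelberg–Nash–Cournot equilibrium consists of a supply that maximizes the leader's expected profit, together with the followers' equilibrium response in each scenario.

Sherali *et al.* [9] analysed the deterministic model through the followers' joint reaction curve, and De Wolf and Smeers [3] extended it to finitely many scenarios. Related existence results allow non-unique market clearing prices [4] or several leaders [2].

Xu [13, Theorem 3.5] proved existence for both discrete and continuous demand distributions, with a strict upper bound on the leader's supply. His proof obtains the followers' equilibrium from Rosen's theorem and rewrites it as a system of nonsmooth equations. It then applies Clarke's implicit function theorem, inverts generalized Jacobians, and takes a subdifferential under the integral sign.

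The most elementary earlier treatment of the followers known to us is that of Selten [8] and Szidarovszky and Yakowitz [10]; see also [1,7]. One solves each firm's optimality condition for its output as a function of total supply, proves that these functions are continuous and monotone on suitable domains, and solves a scalar equation. To reach Xu's theorem this way, one must also show that the solution is continuous in the leader's supply, and estimate its slope to get the strict bound.

In this article we construct no such functions. We drop the complementarity condition and minimize total supply subject to the remaining inequalities. A minimizer exists by compactness, and the minimum is monotone in the leader's supply because the feasible sets are nested. One perturbation then shows that the minimizer is an equilibrium and also gives the slope estimate. One comparison gives both uniqueness and continuity.

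Several ingredients are borrowed. Treating total supply as a separate variable, and comparing outputs at different totals, belong to the method of [8,10]. Describing an equilibrium as the least solution of inequalities is the idea behind Tarski's theorem [12] and the comparative statics of Milgrom and Roberts [6]. Deducing complementarity from minimality is familiar for Z-functions [11], although the cross effects here have the opposite sign. The contribution is the program (6) below, of which we know no earlier use, and the resulting proof.

Section 2 states the model, and Section 3 contains the whole proof of the existence theorem. Sections 4 and 5 are supplements, which derive the other two theorems of [13] from (6). These concern smoothing with finitely many scenarios, and discretization with additive shocks on the range $[0,q^u]$ of the leader's supply.

## 2. Mathematical description of the model

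Let $p(s,t)$ be the price when total supply is $s\ge0$ and the demand shock is $t\in\mathcal T$. The set $\mathcal T$ is finite or an interval $[0,T]$, and $E$ denotes expectation over $t$. Primes on $p$ are derivatives in $s$. The leader has cost $c_0$, and the followers have costs $c_1,\dots,c_N$, where $N\ge1$. We write $\mathbf q=(q_1,\dots,q_N)^T$ and $\mathbf e=(1,\dots,1)^T$. Vector inequalities are componentwise.

**Followers' Decision Problems** Given the leader's supply $x\ge0$ and the shock $t$, a vector $\mathbf q\ge0$ is a *Nash–Cournot equilibrium* if

$$
q_i\in\arg\max_{y\ge0}\Big\{y\,p\Big(x+y+\sum_{k\ne i}q_k,\ t\Big)-c_i(y)\Big\},\qquad i=1,\dots,N. \tag{1}
$$

We shall prove that there is exactly one such vector, denoted $\mathbf q(x,t)$.

**Leader's Decision Problem** The leader's expected profit is

$$
f_0(x)=x\,E\big[p(x+\mathbf e^T\mathbf q(x,t),t)\big]-c_0(x). \tag{2}
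$$

*Definition 2.1* A *stochastic Stackelberg–Nash–Cournot equilibrium* is a pair $(x^*,\mathbf q(x^*,\cdot))$ such that $x^*$ is a global maximizer of $f_0$ on $[0,\infty)$.

The following are Assumptions 2.2, 2.3 and 2.5 of [13].

*Assumption 2.2* Each $c_i$, $i=0,\dots,N$, is $C^2$ on $[0,\infty)$, with $c_i'\ge0$ and $c_i''\ge0$.

*Assumption 2.3* Each $p(\cdot,t)$ is $C^2$ on $[0,\infty)$, with $p'(s,t)<0$ and $p'(s,t)+sp''(s,t)\le0$.

*Assumption 2.4* For some $q^u>0$, we have $c_i'(s)\ge p(s,t)$ whenever $s\ge q^u$, $t\in\mathcal T$ and $i=0,\dots,N$.

So that expected prices have a meaning, $p(s,\cdot)$ is understood throughout to be measurable and integrable for each $s$. This is automatic if $\mathcal T$ is finite or $p$ is continuous in $t$. It is implicit in [13], where the arguments use Lipschitz dependence on $t$.

## 3. A minimum supply approach for the followers' equilibrium

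In Sections 3.1 and 3.2 the shock $t$ is fixed and omitted from the notation.

### 3.1 *Reformulation of the followers' problem*

The marginal loss of follower $i$, at own supply $y$ and total supply $s$, is the $C^1$ function

$$
g_i(y,s)=c_i'(y)-p(s)-yp'(s). \tag{3}
$$

It satisfies

$$
\partial_y g_i>0\quad\text{for all }y,s\ge0,\qquad\qquad \partial_s g_i\ge0\quad\text{for }0\le y\le s. \tag{4}
$$

Indeed, $\partial_yg_i=c_i''(y)-p'(s)$, while $\partial_sg_i=-p'(s)-yp''(s)$ is affine in $y$ and nonnegative at $y=0$ and at $y=s$.

If the other firms supply $K\ge0$ in total, follower $i$ has marginal profit $-g_i(y,K+y)$, which decreases in $y$ by (4). Hence (1) is equivalent to the first-order system

$$
s=x+\mathbf e^T\mathbf q,\qquad q_i\ge0,\quad g_i(q_i,s)\ge0,\quad q_i\,g_i(q_i,s)=0\quad(i=1,\dots,N). \tag{5}
$$

We relax the first equation, discard the last, and minimize $s$:

$$
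\begin{aligned}
\mathcal F(x)&=\{(\mathbf q,s):\ \mathbf q\ge0,\ \ x+\mathbf e^T\mathbf q\le s,\ \ g_i(q_i,s)\ge0\text{ for all }i\},\\
S(x)&=\min\{s:\ (\mathbf q,s)\in\mathcal F(x)\}.
\end{aligned} \tag{6}
$$

By Assumption 2.4 and $p'<0$, the set $\mathcal F(x)$ contains $(q^u\mathbf e,\,x+Nq^u)$. It is closed and its points satisfy $0\le q_i\le s$. The minimum is therefore attained, and

$$
x\le S(x)\le x+Nq^u. \tag{7}
$$

Note that $\mathcal F(x)$ shrinks as $x$ grows.

### 3.2 *Properties of the minimum supply*

LEMMA 3.1 *Under Assumptions 2.2–2.4, let $x>0$ and $(\mathbf q,s)\in\mathcal F(x)$. There is $\kappa>0$ such that $S(x-h)\le s-\kappa h$ for all sufficiently small $h>0$.*

*Proof* Since $\partial_yg_i>0$, we can choose $a>0$ with $\partial_yg_i-a\,\partial_sg_i>0$ at $(q_i,s)$ for every $i$. As $s\ge x>0$, for small $\delta>0$ we have $g_i(q_i+\delta,s-a\delta)>g_i(q_i,s)\ge0$. Thus

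$$
(\mathbf q+\delta\mathbf e,\ s-a\delta)\in\mathcal F\big(x-(N+a)\delta\big).
$$

Take $h=(N+a)\delta$ and $\kappa=a/(N+a)$. ■

PROPOSITION 3.2 *Under Assumptions 2.2–2.4,*

(i) *for every $x\ge0$, system (5) has a unique solution $(\mathbf q(x),S(x))$, and it is the unique minimizer in (6);*

(ii) *if $0\le x'\le x$, then $\mathbf q(x)\le\mathbf q(x')$ and $0\le S(x)-S(x')\le x-x'$.*

*Proof* Let $(\mathbf q,s)$ be a minimizer in (6), and put $z=s-\mathbf e^T\mathbf q\ge x$. If $z>x$, then Lemma 3.1 applied to $(\mathbf q,s)\in\mathcal F(z)$ gives $S(x)\le S(z-h)<s$ for small $h>0$, a contradiction. So *every* minimizer satisfies $s=x+\mathbf e^T\mathbf q$. If $q_i$ and $g_i(q_i,s)$ were both positive, a slight decrease of $q_i$ would give a minimizer violating this equation. Hence every minimizer solves (5).

Now let $(\mathbf q,s)$ be any solution of (5) for $x$, and let $(\mathbf q',s')$ be any minimizer for $x'\in[0,x]$. Since $(\mathbf q,s)\in\mathcal F(x')$, we have $q_i'\le s'\le s$. If $q_i>q_i'$ for some $i$, then (5) and (4) give

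$$
0=g_i(q_i,s)>g_i(q_i',s)\ge g_i(q_i',s')\ge0,
$$

which is impossible. Therefore $\mathbf q\le\mathbf q'$, and

$$
0\le s-s'=x-x'-\mathbf e^T(\mathbf q'-\mathbf q)\le x-x'. \tag{8}
$$

For $x'=x$ this forces $(\mathbf q,s)=(\mathbf q',s')$, which proves (i). For general $x'$ it proves (ii). ■

### 3.3 *Existence of an equilibrium*

THEOREM 3.3 (Xu [13, Theorem 3.5]) *Under Assumptions 2.2–2.4, with each $p(s,\cdot)$ integrable, a stochastic Stackelberg–Nash–Cournot equilibrium $(x^*,\mathbf q(x^*,\cdot))$ exists. Every such equilibrium has $x^*\in[0,q^u)$.*

*Proof* By Proposition 3.2 (i),

$$
f_0(x)=xP(x)-c_0(x),\qquad\text{where } P(x)=E\big[p(S(x,t),t)\big].
$$

We first check that $P$ is well defined and continuous. By (4), a point of $\mathcal F(x,t)$ can be rounded up to an arbitrarily close rational point of $\mathcal F(x,t)$: first raise $s$, then raise $\mathbf q$ within the resulting slack. Thus $\{t:S(x,t)<r\}$ is the union of the sets $\{t:(\mathbf q,s)\in\mathcal F(x,t)\}$ over rational $(\mathbf q,s)$ with $s<r$. These sets are measurable, because $p(s,\cdot)$ and hence $p'(s,\cdot)$ are. So $S(x,\cdot)$ is measurable, and so is the integrand. The integrand is continuous in $x$ by Proposition 3.2 (ii). For $x\le X$ it lies between $p(X+Nq^u,t)$ and $p(0,t)$, by (7). Dominated convergence shows that $P$ and $f_0$ are continuous.

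Next we show that every $x\ge q^u$ is strictly worse than some smaller supply. Let $h=1/n\to0$, and write

$$
\frac{f_0(x-h)-f_0(x)}h=(x-h)\,E\left[\frac{p(S(x-h,t),t)-p(S(x,t),t)}h\right]+\left[\frac{c_0(x)-c_0(x-h)}h-P(x)\right].
$$

The last bracket tends to $c_0'(x)-P(x)$. This is nonnegative, since $p(S(x,t),t)\le p(x,t)\le c_0'(x)$. The quotient under the expectation is nonnegative. By Lemma 3.1, applied to the minimizer, its lower limit is at least $\kappa\,|p'(S(x,t),t)|>0$, with $\kappa$ depending on $t$. By Fatou's lemma, the expectation has a positive lower limit. Hence $f_0(x-h)>f_0(x)$ for large $n$.

For any $X\ge q^u$, the continuous function $f_0$ has a maximizer on $[0,X]$, and by the last paragraph it lies in $[0,q^u)$. So a maximizer on $[0,q^u]$ is a global maximizer, and no $x\ge q^u$ is one. ■

## 4. Smoothing of the discrete problem

Let $\mathcal T=\{t_1,\dots,t_L\}$, with probabilities $\pi_l$. For $\mu>0$ put

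$$
\psi_\mu(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+\mu^2}\Big),\qquad g_i^\mu(y,s,t)=\psi_\mu\big(y,g_i(y,s,t)\big).
$$

Both partial derivatives of $\psi_\mu$ are positive. Moreover, $\psi_\mu(a,b)\ge0$ exactly when $a,b>0$ and $ab\ge\mu^2/4$, and then $\psi_\mu(a,b)=0$ exactly when $ab=\mu^2/4$. The smoothed program of [13] is

$$
\begin{array}{ll}
\max & \sum_{l=1}^L\pi_l\,x\,p(x+\mathbf e^T\mathbf q_l,t_l)-c_0(x)\\[2pt]
\text{s.t.} & x\ge0,\quad \mathbf q_l\ge 0,\quad g_i^\mu(q_{li},\,x+\mathbf e^T\mathbf q_l,\,t_l)=0\quad\text{for all }i,l.
\end{array} \tag{9}
$$

Let $f_0^*=f_0(x^*)$ be the maximum of $f_0$.

THEOREM 4.1 (Xu [13, Theorem 4.2]) *Let $\mathcal T$ be finite, let Assumptions 2.2–2.4 hold, and fix $\mu_0>0$. Then (9) has a global solution for each $\mu\in(0,\mu_0]$, and*

(i) *as $\mu\downarrow0$, every accumulation point of global solutions of (9) is a stochastic Stackelberg–Nash–Cournot equilibrium;*

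(ii) *the optimal value of (9) lies in $[f_0^*-\hat C\mu,\ f_0^*]$, where $\hat C$ does not depend on $\mu\in(0,\mu_0]$.*

*Proof* Let $\gamma=\min_{i,l}g_i(q^u,q^u,t_l)$, which is positive by Assumptions 2.3 and 2.4. Choose $v\ge q^u$ with $v\gamma\ge\mu_0^2/4$. By (4) we have $g_i(v,x+Nv,t_l)\ge\gamma$, so $g_i^\mu(v,x+Nv,t_l)\ge0$. The functions $g_i^\mu$ are also $C^1$ and satisfy (4).

The proofs in Sections 3.2 and 3.3 therefore apply to $g_i^\mu$, with $x+Nv$ as the upper bound in (7). Since $g_i^\mu(0,s,t)<0$, system (5) for these functions is exactly the constraint of (9). So this constraint has a unique solution $\mathbf q^\mu(x,t)$, with total supply $S^\mu(x,t)\le x+Nv$. The resulting objective $f_0^\mu(x)$ attains its maximum, and every maximizer $x_\mu$ lies in $[0,q^u)$.

Choose $b,B$ with $0<b\le-p'\le B$ on $[0,q^u+Nv]\times\mathcal T$. Fix $x\in[0,q^u]$ and $t$. The point $(\mathbf q^\mu,S^\mu)$ lies in the original set $\mathcal F(x)$, so $S\le S^\mu$. Put $d_i=q_i^\mu-q_i$. If $d_i>0$, then by (3) and (4),

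$$
\mu^2/4=q_i^\mu\,g_i(q_i^\mu,S^\mu)\ge d_i\big(g_i(q_i,S^\mu)+bd_i\big)\ge bd_i^2.
$$

Hence

$$
d_i\le\frac{\mu}{2\sqrt b}\quad\text{for all }i,\qquad 0\le\sum_id_i=S^\mu-S\le\frac{N\mu}{2\sqrt b}. \tag{10}
$$

With $\hat C=q^uBN/(2\sqrt b)$, it follows that $0\le f_0-f_0^\mu\le\hat C\mu$ on $[0,q^u]$. Consequently

$$
f_0^*\ge f_0(x_\mu)\ge f_0^\mu(x_\mu)\ge f_0^\mu(x^*)\ge f_0^*-\hat C\mu .
$$

This proves (ii). It also shows that every accumulation point of $x_\mu$ maximizes the continuous function $f_0$. Finally, $\mathbf q^\mu\to\mathbf q$ uniformly on $[0,q^u]$ by (10), and $\mathbf q(\cdot,t)$ is continuous by (8). This proves (i). ■

## 5. Discretization of the continuous problem

In this section $p(s,t)=p(s)+t$, and $t$ has a density $\rho$ on $[0,T]$. Following [13], put $t_l=lT/L$ and

$$
f_0^L(x)=\frac TL\sum_{l=0}^Lx\,p\big(x+\mathbf e^T\mathbf q(x,t_l),t_l\big)\rho(t_l)-c_0(x).
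$$

At $x=0$ there is no revenue, and $f_0^L(0)=f_0(0)=-c_0(0)$. For this problem [13] replaces our Assumption 2.3 by the following.

*Assumption 5.1* The function $p$ is $C^2$, and $R(s)=sp(s)$ is strictly concave on $[0,\infty)$.

Contrary to a remark in [13], this does not imply Assumption 2.3, as $p(s)=1/(1+s)$ shows. We therefore check that (6) still describes the equilibrium. Concavity of industry revenue is a classical condition for uniqueness [5], and the scaling below amounts to comparing market shares, as in [1].

LEMMA 5.2 *Under Assumptions 2.2, 2.4 and 5.1, for $x>0$ the followers have a unique equilibrium. Its total supply is given by (6) and satisfies (7).*

*Proof* For $s>0$ we have $sp'(s)=R'(s)-R(s)/s<0$, so $\partial_yg_i>0$. The second derivative of a follower's revenue is $2p'(s)+yp''(s)$. This is nonpositive at $y=0$ and $y=s$, hence in between, so (1) is still equivalent to (5). The proofs of (7) and Lemma 3.1, and the first paragraph of the proof of Proposition 3.2, do not use the sign of $\partial_sg_i$. Thus (6) has a minimizer $(\mathbf q',s')$, and it solves (5).

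Let $(\mathbf q,s)$ be any solution of (5), and put $\lambda=s/s'\ge1$. For $0\le y\le r$ and $r>0$,

$$
g_i(y,r)=c_i'(y)-t-(1-y/r)\,p(r)-(y/r)\,R'(r),
$$

which does not decrease when $(y,r)$ is multiplied by $\lambda$. So $q_i>\lambda q_i'$ would give

$$
0=g_i(q_i,s)>g_i(\lambda q_i',\lambda s')\ge g_i(q_i',s')\ge0.
$$

Hence $\mathbf q\le\lambda\mathbf q'$, and $x=s-\mathbf e^T\mathbf q\ge\lambda(s'-\mathbf e^T\mathbf q')=\lambda x$. This forces $\lambda=1$ and $\mathbf q=\mathbf q'$. ■

THEOREM 5.3 (cf. Xu [13, Theorem 5.2]) *Let $p(s,t)=p(s)+t$, let Assumptions 2.2, 2.4 and 5.1 hold, and let $\rho$ have finite total variation $V$. There is a constant $\tilde C$ such that*

$$
|f_0^L(x)-f_0(x)|\le\frac{\tilde CT}L\qquad\text{for all }x\in[0,q^u]\text{ and }L\ge1.
$$

In [13] the density is continuously differentiable with $\int_0^T|\rho'|<\infty$, which is a special case. The range $x\le q^u$ is not displayed in the statement there, but it is used in the proof.

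*Proof* Let $0<x\le q^u$. The set $\mathcal F(x,t)$ shrinks as $t$ grows, so $S(x,\cdot)$ is nondecreasing, with values in $[0,(N+1)q^u]$. Put

$$
M=T+\max_{0\le s\le(N+1)q^u}|p(s)|,\qquad \bar\rho=\sup\rho .
$$

The price $p(S(x,t))+t$ has absolute value at most $M$. Its two terms are monotone in $t$, so its variation is at most $2M$. Hence $\varphi(t)=(p(S(x,t))+t)\rho(t)$ has variation at most $M(V+2\bar\rho)$, and

$$
\left|\frac TL\sum_{l=0}^L\varphi(t_l)-\int_0^T\varphi(t)\,dt\right|
\le\frac TL|\varphi(0)|+\sum_{l=1}^L\int_{t_{l-1}}^{t_l}|\varphi(t_l)-\varphi(t)|\,dt
\le\frac TL\,M(V+3\bar\rho).
$$

By Lemma 5.2, the left side multiplied by $x$ is $|f_0^L(x)-f_0(x)|$. Take $\tilde C=q^uM(V+3\bar\rho)$. ■
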